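\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Change-point detection in multivariate time series without identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We test for a parameter change in multivariate continuous or integer valued time series fitted by a general contrast. The classical Brownian bridge limit is obtained when the true parameter is identifiable, is an interior point and has nonsingular information matrices. We remove these three conditions for analytically parametrized models. The statistic is built on the cumulated scores at the ordinary minimum contrast estimator. It is compared with the usual critical values, the dimension being the rank of the empirical information matrix. We prove that the level is asymptotically exact, uniformly over compact families of stationary ergodic processes, and that the test is consistent against fixed and shrinking changes. The results are applied to causal processes and to count processes. Two examples show that, in this setting, the level of the Wald-type test can approach one.

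\section{Introduction}\label{sec1}

The question whether a model stays the same throughout a sample goes back at least to Page (1955). Let $Y_1,\dots,Y_n$ be observations of a multivariate time series, real or integer valued, whose dynamics involve a parameter in a compact set $\Theta\subset\R^d$. The hypotheses to be tested are:
\begin{enumerate}
\item[H$_0$:] the whole sample comes from one process $Y$, with parameter $\theta^*$;
\item[H$_1$:] for some $t^*$, the first $t^*$ observations come from a process $Y^{(1)}$ with parameter $\theta_1^*$, and the others from a process $Y^{(2)}$ with a parameter $\theta_2^*$ that gives different dynamics.
\end{enumerate}
The model is fitted on a segment $T\subset\{1,\dots,n\}$ by minimizing a contrast
\begin{equation}\label{contrast}
\widehat C(T,\theta)=\sum_{t\in T}\widehat\varphi_t(\theta),
\end{equation}
where $\widehat\varphi_t$ is computed from $Y_1,\dots,Y_t$. A minimizer is called a minimum contrast estimator (MCE).

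Diop and Kengne (2021) compare the MCEs before and after each date by a Wald-type statistic, in the line of Lee {\it et al.} (2003), Kengne (2012) and Doukhan and Kengne (2015). Their Theorem 2.1 gives the null limit $\sup_\tau|W_d(\tau)|^2$, with $W_d$ a $d$-dimensional Brownian bridge. Their Theorem 2.2 gives consistency against a fixed change at a fixed fraction of the sample. They assume that the true parameter is interior, that the MCE is consistent and asymptotically normal, and that the information matrices are invertible. Score-based tests have also been studied for regular, identified parameters; see Nyblom (1989), Andrews (1993), Hjort and Koning (2002), Berkes {\it et al.} (2004), Hidalgo and Seo (2013) and Francq {\it et al.} (2025).

These conditions fail at ordinary parameter values. In a multivariate GARCH or INGARCH model, the absence of one interaction puts $\theta^*$ on the boundary. If the coefficients of the past observations vanish, the feedback coefficients are not identifiable. The same happens in a VARMA model with a common factor, and near all these points the identification is weak. The closest work on this difficulty concerns moment conditions. Caner (2007) bounds the null limits of structural change statistics by pivotal laws under weak or no identification, which gives conservative tests; see also Guay and Lamarche (2010). Caner (2011) obtains pivotal tests for linear simultaneous equations. Magnusson and Mavroeidis (2014) use the asymptotic independence of full-sample moments and their fluctuations, at a hypothesized parameter value. To our knowledge, no exact pivotal limit is available for a general nonlinear model in which an unidentified parameter is estimated.

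The present paper establishes the following results.
\begin{enumerate}
\item[(i)] A score-type test has asymptotically exact level with the classical critical values. The true parameter may be unidentified or on the boundary, the information matrices may be singular, and the MCE may be inconsistent. No mixing condition is used.
\item[(ii)] The convergence is uniform over compact families of null distributions, so it also covers weak identification (see Andrews and Cheng (2012) for the importance of this point).
\item[(iii)] The test is consistent against fixed changes, and against changes whose size exceeds $n^{-1/2}$ by a factor that can be made to grow arbitrarily slowly. In the regular case, it has the same leading term as the statistic of Diop and Kengne (2021).
\item[(iv)] The assumptions are verified for causal processes and count processes. For VARMA and multivariate INGARCH models, the level converges uniformly on the whole parameter set.
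\end{enumerate}

The main difficulty is that the directions in which the score is monitored depend on the MCE and remain random in the limit. They are also discontinuous functions of the fitted model, so the argmin continuous mapping theorem does not determine them. We show that they are asymptotically determined by the terminal value of a Banach space valued score process, and hence independent of its bridge.

Section \ref{sec2} states the assumptions and the main theorems. Sections \ref{sec3} and \ref{sec4} treat causal processes and count processes. Section \ref{sec5} compares the procedure with the Wald-type test on two examples. All proofs are in Section \ref{sec6}.

\section{General change-point detection procedure}\label{sec2}

\subsection{Assumptions}

We use the following notation:
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $A^+$ is the Moore--Penrose inverse of $A$;
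\item $\B$ is a separable real Banach space, and $\|\cdot\|$ is its norm or the norm of a linear or bilinear form on it;
\item $T_{\ell,\ell'}=\{\ell,\dots,\ell'\}$, $\bY_t=(Y_t,Y_{t-1},\dots)$ and $\mathcal F_t=\sigma(\bY_t)$.
\end{itemize}

A parameter acts on a model through some object $g_\theta\in\B$, such as the conditional mean viewed as a function of the past. This object usually remains identifiable when $\theta$ is not, and we put the assumptions on it.

Let $\cG\subset\B$ be compact and convex. A function $\phi:\cG\to\R$ has derivative $D\phi:\cG\to\B^*$ if $D\phi(g)[u]$ is continuous in $(g,u)$ and
\[
\phi(h)-\phi(g)=\int_0^1D\phi\big(g+s(h-g)\big)[h-g]\,ds\qquad(g,h\in\cG).
\]
A second derivative is a symmetric bilinear form $D^2\phi(g)[u,v]$, continuous in $(g,u,v)$, such that $D^2\phi(\cdot)[u,\cdot]$ is a derivative of $D\phi(\cdot)[u]$ for each $u$.
\begin{enumerate}
\item[(\textbf{A0}):] $\Theta$ is compact and subanalytic (for instance, it is defined by finitely many polynomial inequalities). The map $\theta\mapsto g_\theta\in\B$ is analytic on a neighbourhood of $\Theta$; that is, it is locally the sum of a normally convergent power series. It sends $\Theta$ into $\cG$, and $\widehat\varphi_t(\theta)=\widehat\phi_t(g_\theta)$ for a random function $\widehat\phi_t$ on $\cG$ with derivative $D\widehat\phi_t$.
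\end{enumerate}
The score $\partial\widehat\varphi_t(\theta)/\partial\theta$ is the vector with components $D\widehat\phi_t(g_\theta)[\partial g_\theta/\partial\theta_i]$. Under H$_0$, we write $g^*=g_{\theta^*}$ and impose the following conditions on $(Y,\theta^*)$.
\begin{enumerate}
\item[(\textbf{A1}):] $Y$ is stationary and ergodic. There is a measurable function $\phi$, with two derivatives in its second argument, such that $\phi_t(g)=\phi(\bY_t,g)$ satisfies
\begin{equation}\label{trunc}
\frac1{\sqrt n}\sum_{t=1}^n\Delta_t=o_P(1),\quad\text{where }\Delta_t=\sup_{g\in\cG}\|D\widehat\phi_t(g)-D\phi_t(g)\|.
\end{equation}
Moreover, $\Gamma_t=\|D\phi_t(g^*)\|^2+\sup_{g\in\cG}\|D^2\phi_t(g)\|$ is integrable.
\item[(\textbf{A2}):] $\E[\phi_0(g_\theta)-\phi_0(g^*)]>0$ for every $\theta\in\Theta$ with $g_\theta\ne g^*$.
\item[(\textbf{A3}):] With $\varepsilon_t=D\phi_t(g^*)$, we have $\E(\varepsilon_t[u]\mid\mathcal F_{t-1})=0$ for every $u\in\B$.
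\item[(\textbf{A4}):] The forms $G(u,v)=\E(\varepsilon_0[u]\varepsilon_0[v])$ and $F(u,v)=\E D^2\phi_0(g^*)[u,v]$ satisfy $G(u,u)>0$ and $F(u,u)>0$ for $u\neq0$.
\end{enumerate}

The usual information matrices are the Gram matrices of the vectors $\partial g_{\theta^*}/\partial\theta_i$ for the forms $F$ and $G$. They may have any rank, and the set $\{\theta:g_\theta=g^*\}$ may be a continuum.

Analyticity bears on the parametrization only, not on the contrast. It holds trivially for $\B=\R^d$ and $g_\theta=\theta$. For a convex subanalytic $\Theta$, this choice gives the regular setting of Diop and Kengne (2021), with their consistency assumption replaced by its standard sufficient condition (\textbf{A2}).

\medskip
Let $\mathcal P$ be a set of pairs $(P,\theta^*)$, where $P$ is the law of $Y$, all satisfying (\textbf{A1})--(\textbf{A4}) with the same $\phi$. We call $\mathcal P$ \emph{admissible} if it is finite, or if the following three conditions hold.
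\begin{enumerate}
\item[(\textbf{U1}):] $\bY_t$ takes values in a Polish space $\mathcal X$, and $\phi(y,g)$, $D\phi(y,g)[u]$, $D^2\phi(y,g)[u,v]$ are continuous in $(y,g,u,v)$.
\item[(\textbf{U2}):] Every sequence in $\mathcal P$ has a subsequence along which the parameter and the finite-dimensional laws of $(\bY_t)$ converge to those of a member of $\mathcal P$.
\item[(\textbf{U3}):] $\Gamma_0$ is uniformly integrable over $\mathcal P$, and (\ref{trunc}) holds uniformly over $\mathcal P$.
\end{enumerate}

\subsection{Change-point test and asymptotic results}

Let $\widehat\theta_n$ minimize $\widehat C(T_{1,n},\cdot)$ on $\Theta$. If there are several minimizers, take the first in lexicographic order. Set
\[
\widehat s_t=\frac{\partial\widehat\varphi_t(\widehat\theta_n)}{\partial\theta},\qquad
\widehat G_n=\frac1n\sum_{t=1}^n\widehat s_t\widehat s_t^{\,T},\qquad
\widehat r_n=\operatorname{rank}\widehat G_n,\qquad
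U_{n,k}=\sum_{t=1}^k\widehat s_t-\frac kn\sum_{t=1}^n\widehat s_t ,
\]
and define
\[
\widehat S_{n,k}=\frac1nU_{n,k}^T\widehat G_n^+U_{n,k},\qquad
\widehat R_{n,k}=\frac{k(n-k)}{n^2}\Big(\min_\Theta\widehat C(T_{1,n},\cdot)-\min_\Theta\widehat C(T_{1,k},\cdot)-\min_\Theta\widehat C(T_{k+1,n},\cdot)\Big).
\]
Both quantities are nonnegative. Let $v_n$ and $b_n$ be any positive sequences that tend to infinity and are $o(n)$, and let $\mathcal T_n=[v_n,n-v_n]\cap\N$. The test statistic is
\begin{equation}\label{stat}
\widehat Q_n=\max_{1\le k\le n}\widehat S_{n,k}+\frac1{b_n}\max_{k\in\mathcal T_n}\widehat R_{n,k}.
\end{equation}
The first term is the classical score CUSUM statistic, with a generalized inverse. The second is a power enhancement in the sense of Fan {\it et al.} (2015). It vanishes asymptotically under H$_0$, and it detects changes that the score at $\widehat\theta_n$ could miss.

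For $r\ge1$, let $K_r$ be the distribution function of $\sup_{0\le\tau\le1}|W_r(\tau)|^2$, which is continuous. Let $c_{r,\alpha}$ be its $(1-\alpha)$-quantile, and put $c_{0,\alpha}=c_{1,\alpha}$. The test rejects H$_0$ when $\widehat Q_n>c_{\widehat r_n,\alpha}$. A sample rank is used in a similar way by Andrews and Guggenberger (2019), for tests of a given parameter value.

\begin{thm}\label{th1}
Assume {\rm(\textbf{A0})} and let $\mathcal P$ be admissible. For all $r\in\{1,\dots,d\}$ and $x\in\R$,
\begin{equation}\label{main}
\sup_{(P,\theta^*)\in\mathcal P}\big|P(\widehat Q_n\le x,\ \widehat r_n=r)-K_r(x)\,P(\widehat r_n=r)\big|\longrightarrow0 .
\end{equation}
Moreover, $\limsup_n\sup_{\mathcal P}P(\widehat Q_n>c_{\widehat r_n,\alpha})\le\alpha$. If at each $\theta\in\Theta$ at least one of the vectors $\partial g_\theta/\partial\theta_i$ is nonzero, then
\begin{equation}\label{level}
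\sup_{(P,\theta^*)\in\mathcal P}\big|P(\widehat Q_n>c_{\widehat r_n,\alpha})-\alpha\big|\longrightarrow0 .
\end{equation}
\end{thm}

The last condition holds as soon as the model has a free intercept. The proof shows that, with probability tending to one, $\widehat r_n$ is the dimension of the span of the vectors $\partial g_\theta/\partial\theta_i$ at $\widehat\theta_n$. It can therefore be read from the model. Using $c_{d,\alpha}$ in all cases gives a conservative test.

\medskip
Under H$_1$, the two regimes and the date of the break may depend on $n$.

\medskip\noindent
{\bf Assumption B}: {\em The two regimes belong to an admissible family, $t^*\in\mathcal T_n$, and
\begin{equation}\label{truncB}
\sum_{t=1}^{t^*}\Delta_t^{(1)}+\sum_{t=t^*+1}^n\Delta_t^{(2)}=O_P(\sqrt n),
\end{equation}
where $\Delta_t^{(j)}$ is defined as in (\ref{trunc}) with $\phi_t=\phi(\bY_t^{(j)},\cdot)$.}

\begin{thm}\label{th2}
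Under H$_1$, assume {\rm(\textbf{A0})} and Assumption {\bf B}. If
\begin{equation}\label{signal}
\frac{(t^*(n-t^*))^2}{n^3\,b_n}\,\|g_{\theta_1^*}-g_{\theta_2^*}\|^2\longrightarrow\infty,
\end{equation}
then $\widehat Q_n\to\infty$ in probability.
\end{thm}

For $t^*=[n\tau^*]$ with $0<\tau^*<1$, condition (\ref{signal}) reads $n\|g_{\theta_1^*}-g_{\theta_2^*}\|^2/b_n\to\infty$. It holds for every fixed change of $g_\theta$, and $b_n$ may grow as slowly as one wishes.

\begin{prop}\label{regular}
Assume {\rm(\textbf{A0})--(\textbf{A4})}. Suppose that $g_\theta\neq g^*$ for $\theta\ne\theta^*$ and that the vectors $\partial g_{\theta^*}/\partial\theta_i$ are linearly independent. Let $s_t=(\varepsilon_t[\partial g_{\theta^*}/\partial\theta_i])_{1\le i\le d}$. Then $P(\widehat r_n=d)\to1$ and
\[
\widehat Q_n=\max_{1\le k\le n}\frac1n\Big|(\E s_0s_0^T)^{-1/2}\Big(\sum_{t=1}^ks_t-\frac kn\sum_{t=1}^ns_t\Big)\Big|^2+o_P(1).
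\]
\end{prop}

Diop and Kengne (2021) reduce their statistic to this same leading term when $\theta^*$ is interior. Since $o_P(1)$ terms are preserved under contiguous alternatives, the wider validity costs no local power in the regular case.

\section{Application to a class of multidimensional causal processes}\label{sec3}

We first fix the function spaces used in this section and the next. Let $\gamma>3/2$, and let $E\subset\R^m$ be a closed set that contains $0$ and the values of $Y_t$. Let $\mathcal X$ be the set of sequences $y=(y_k)_{k\geq1}$ in $E$ with $\sum k^{-\gamma}|y_k|^2<\infty$, equipped with the corresponding weighted $\ell^2$ distance. Put
\[
d_1(y,y')=\sum_{k\ge1}\frac{|y_k-y_k'|}{k^{\gamma}},\qquad
d_2(y,y')=\sum_{k\ge1}\frac{|y_k-y_k'|}{k^{\gamma}}\big(1+|y_k|+|y_k'|+d_1(y,0)+d_1(y',0)\big).
\]
For $i=1,2$, let $\mathbb L_i$ be the Banach space of vector or matrix valued functions on $\mathcal X$ with finite norm
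\[
|g(0)|+\sup_{y\ne y'}|g(y)-g(y')|/d_i(y,y').
\]
The space $\mathbb L_2$ contains the ARCH-type variances and the products of two elements of $\mathbb L_1$. In both applications, $\Theta$ is compact and subanalytic, $\B$ is the closed linear span of the range of $\theta\mapsto g_\theta$ on a neighbourhood of $\Theta$, and $\cG$ is the closed convex hull of $\{g_\theta:\theta\in\Theta\}$. The function $\widehat\phi_t$ is obtained from $\phi_t$ by replacing $\bY_{t-1}$ with $\widehat\bY_{t-1}=(Y_{t-1},\dots,Y_1,0,\dots)$.

\medskip
Take $E=\R^m$ and consider the class studied by Bardet and Wintenberger (2009):
\begin{equation}\label{AC}
Y_t=f_{\theta^*}(\bY_{t-1})+M_{\theta^*}(\bY_{t-1})\,\xi_t .
\end{equation}
The $\xi_t\in\R^p$ are i.i.d., centred, with identity covariance, and $\xi_t$ is independent of $\mathcal F_{t-1}$. Let $H_\theta=M_\theta M_\theta^T$ and $g_\theta=(f_\theta,H_\theta)$. The Gaussian quasi-likelihood contrast is
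\[
\phi_t(f,H)=(Y_t-f)^TH^{-1}(Y_t-f)+\log\det H,
\]
with $f$ and $H$ evaluated at $\bY_{t-1}$. We assume:

\medskip\noindent
($\mathcal{AC}$.\textbf{A0}): $\theta\mapsto(f_\theta,H_\theta)\in\mathbb L_1\times\mathbb L_2$ is analytic near $\Theta$, and the eigenvalues of $H_\theta(y)$ are at least $\underline h>0$ on $\Theta\times\mathcal X$.

\medskip\noindent
($\mathcal{AC}$.\textbf{A1}): $Y$ is stationary and ergodic, $\xi_0$ has support $\R^p$, and $\E|Y_0|^6+\E|\xi_0|^4<\infty$.

\begin{prop}\label{propAC}
These conditions imply {\rm(\textbf{A0})--(\textbf{A4})}. A family of such processes is admissible if it is compact for the convergence of $\theta^*$ and of the finite-dimensional laws of $Y$, and if $\E|Y_0|^q+\E|\xi_0|^q$ is bounded on it for some $q>6$. Condition (\ref{truncB}) holds for two fixed regimes, and for regimes taken from such a family.
\end{prop}

No identifiability or linear independence condition appears. Sixth moments are also used by Francq and Zako\"ian (2007) for GARCH estimation on the boundary. In the regular interior case, the choice $g_\theta=\theta$ remains available under the usual fourth moment conditions.

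As an example, consider the VARMA model $A(L)Y_t=B(L)\Sigma^{1/2}\xi_t$ with $A(0)=B(0)=I$, where $\theta$ collects the coefficients of $A$, $B$ and $\Sigma$. Let $\Theta$ be a compact semialgebraic set on which $\Sigma$ is positive definite and $\det A(z)\det B(z)\ne0$ for $|z|\le1$. Common factors are allowed. Fix a law of $\xi_0$ with full support and a moment of order $q>6$. The AR$(\infty)$ and MA$(\infty)$ coefficients decay geometrically, uniformly on a complex neighbourhood of $\Theta$. Hence ($\mathcal{AC}$.\textbf{A0}) holds and $\theta\mapsto Y_0$ is continuous in $L^q$. Thus (\ref{level}) holds with the supremum taken over all of $\Theta$.

\section{Application to multivariate count processes}\label{sec4}

Let $E\subset\{0,1,\dots\}^m$ contain $0$ and lie in no hyperplane. Consider the model
\begin{equation}\label{MOD}
\E(Y_t\mid\mathcal F_{t-1})=f_{\theta^*}(\bY_{t-1}).
\end{equation}
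Take $g_\theta=f_\theta$ and the Poisson quasi-likelihood contrast $\phi_t(f)=\sum_{i=1}^m(f_i-Y_{t,i}\log f_i)$, with $f$ evaluated at $\bY_{t-1}$. We assume:

\medskip\noindent
($\mathcal{MOD}$.\textbf{A0}): $\theta\mapsto f_\theta\in\mathbb L_1$ is analytic near $\Theta$, and the components of $f_\theta(y)$ are at least $\underline c>0$ on $\Theta\times\mathcal X$.

\medskip\noindent
($\mathcal{MOD}$.\textbf{A1}): $Y$ is stationary and ergodic, $\E|Y_0|^4<\infty$, and the law of $Y_0$ given $\mathcal F_{-1}$ has support $E$ almost surely.

\begin{prop}\label{propMOD}
These conditions imply {\rm(\textbf{A0})--(\textbf{A4})}. The other conclusions of Proposition \ref{propAC} also hold, its moment bound being replaced by a bound on $\E|Y_0|^q$ for some $q>4$.
\end{prop}

Consider in particular the INGARCH model
\begin{equation}\label{INGARCH}
Y_{t,i}=q_{\lambda_{t,i}}(\xi_{t,i}),\qquad\lambda_t=\omega+AY_{t-1}+B\lambda_{t-1}.
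\end{equation}
Here $q_\lambda$ is the Poisson quantile function, and the $\xi_t$ are i.i.d. from a fixed, unknown copula with support $[0,1]^m$. Let $\Theta$ consist of all $(\omega,A,B)$ with $\omega\in[\underline c,\overline c]^m$, nonnegative entries in $A$ and $B$, and $|A|_1+|B|_1\le\rho$. Here $\rho<1$, and $|\cdot|_1$ denotes the $\ell^1$ norm and its operator norm.

\begin{cor}\label{corING}
For each $\theta\in\Theta$, (\ref{INGARCH}) has a stationary ergodic solution, with law $P_\theta$, and
\[
\sup_{\theta\in\Theta}\big|P_\theta(\widehat Q_n>c_{\widehat r_n,\alpha})-\alpha\big|\longrightarrow0 .
\]
\end{cor}

The supremum includes every pattern of zero coefficients, the points with $A=0$ at which $B$ is unidentified, and their neighbourhoods.

\section{Comparison with the Wald-type test}\label{sec5}

Let $\widehat\theta(T)$ be the MCE on $T$. Let $\widehat\Omega(T)=\widehat F\widehat G^{-1}\widehat F$, where $\widehat F$ and $\widehat G$ are the averages over $T$ of the Hessians and of the outer products of the scores at $\widehat\theta(T)$. With $u_n\to\infty$ and $u_n=o(n)$, the statistic of Diop and Kengne (2021) is
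\[
Q_n^{W}=\max_{k\in\mathcal T_n}\frac{(k(n-k))^2}{2n^3}\big(\widehat\theta(T_{1,k})-\widehat\theta(T_{k+1,n})\big)^T\big(\widehat\Omega(T_{1,u_n})+\widehat\Omega(T_{u_n+1,n})\big)\big(\widehat\theta(T_{1,k})-\widehat\theta(T_{k+1,n})\big).
\]
The next result shows that its regularity assumptions cannot simply be dropped.

\begin{prop}\label{wald}
Let the $Y_t$ be i.i.d. centred Gaussian vectors, $\widehat\varphi_t(\theta)=|Y_t-g_\theta|^2$ and $\theta^*=0$.
\begin{enumerate}
\item[(i)] (Boundary.) Let $g_\theta=\theta\in[0,1]\times[-1,1]$, and let $Y_t$ have unit variances and correlation $\rho\in(0,1)$. Then $\lim_{\rho\uparrow1}\liminf_nP(Q_n^W>c_{2,\alpha})=1$.
\item[(ii)] (Singular information.) Let $g_\theta=\theta^3$, $\Theta=[-1,1]$ and $\operatorname{Var}Y_t=1$. Then $Q_n^W\to\infty$ in probability.
\end{enumerate}
\end{prop}

In both examples (\textbf{A0})--(\textbf{A4}) hold and $\widehat r_n\ge1$ almost surely. By (\ref{main}), the level of the test based on $\widehat Q_n$ tends to $\alpha$.

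\section{Proofs of the main results}\label{sec6}

The letters $c$ and $C$ stand for positive constants that may change from line to line. We use two published results of real analytic geometry.
\begin{enumerate}
\item[(\textbf{G1})] (Hironaka's theorem; see Bierstone and Milman (1988), Corollary 4.9.) Let $f\not\equiv0$ be real analytic on a connected open set $O\subset\R^p$. There are an analytic manifold $O'$ and a proper surjective analytic map $\sigma:O'\to O$ such that, in suitable coordinates centred at any point of $O'$, $f\circ\sigma$ is a monomial times a nonvanishing analytic function.
\item[(\textbf{G2})] (O-minimality of $\R_{\rm an}$; see van den Dries and Miller (1996).) There is a class of subsets of the spaces $\R^p$, called \emph{definable}, with the following properties. It contains the semialgebraic sets, the compact subanalytic sets, and the graphs over the latter of functions analytic near them. It is stable under products, Boolean operations and projections, hence under first-order formulas. A definable set is $\sigma$-compact and its boundary has empty interior. If it has empty interior, its closure is Lebesgue null. The number of connected components of its sections is bounded.
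\end{enumerate}

\subsection{Proof of the results of Section \ref{sec2}}

\subsubsection{Proof of Theorem \ref{th1}}

Let $V_\theta$ be the span of the vectors $\partial g_\theta/\partial\theta_i$, and $r(\theta)=\dim V_\theta$. Let $\cU$ be the closure of the set of unit vectors that belong to some $V_\theta$ or are proportional to some $g_\theta-g_{\theta'}$, with $\theta,\theta'\in\Theta$. We assume $\cU\neq\emptyset$, since otherwise $\widehat Q_n=\widehat r_n=0$. Normalized differences are a standard tool under loss of identifiability; see Dacunha-Castelle and Gassiat (1999). The first lemma adapts the standard form of Watanabe (2009).

\begin{lem}\label{L1}
There are $e_j\in\B$ with $\sum_j\|e_j\|<\infty$ such that $\cU\subset\cN:=\{\sum_jc_je_j:\sup_j|c_j|\le1\}$.
\end{lem}

\pf Any set of the form $\cN$ is compact, convex and symmetric. Let $h$ be an analytic $\B$-valued map near a point $x_0\in\R^p$. We find a summable family whose set $\cN$ contains $h(x)/\|h(x)\|$ for all $x$ near $x_0$ with $h(x)\ne0$. The lemma follows by applying this, through finite coverings, to $g_\theta-g_{\theta'}$ on $\Theta^2$ and to $\sum_ia_i\partial g_\theta/\partial\theta_i$ on $\Theta\times\{|a|=1\}$.

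The ring of analytic germs at $x_0$ is Noetherian. So the ideal generated by the germs $\lambda\circ h$, $\lambda\in\B^*$, is generated by finitely many of them. Let $f$ be the sum of their squares. The closed, convex and symmetric sets
\[
\big\{\lambda\in\B^*:|\lambda[h(x)]|\le k\sqrt{f(x)}\ \text{ whenever }|x-x_0|\le1/k\big\},\qquad k\text{ a large integer},
\]
cover $\B^*$. By Baire's theorem, one of them contains a ball centred at $0$. Therefore $c\sqrt f\le\|h\|\le C\sqrt f$ on a ball $O$ around $x_0$.

If $f\equiv0$, there is nothing to prove. Otherwise apply (\textbf{G1}). As $f\ge0$, the monomials have even exponents, so locally $c|y^\kappa|\le\|h(\sigma(y))\|\le C|y^\kappa|$ for a multi-index $\kappa$. By the upper bound, the derivatives of $h\circ\sigma$ in $y_i$ of order less than $\kappa_i$ vanish on $\{y_i=0\}$. Hence, on a cube $\max_i|y_i|\le\varrho$,
\[
h(\sigma(y))=y^\kappa\sum_\beta y^\beta a_\beta\quad\text{with}\quad\sum_\beta\varrho^{|\beta|}\|a_\beta\|<\infty .
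\]
The lower bound gives $\|\sum_\beta y^\beta a_\beta\|\ge c$. Thus the family $(\varrho^{|\beta|}a_\beta/c)_\beta$ works on this cube. Since $\sigma$ is proper and surjective, the images of finitely many such cubes cover a neighbourhood of $x_0$. \qed

By a subsequence argument, it suffices to prove the theorem along a sequence $(P_n,\theta_n^*)\in\mathcal P$ that is constant or converges as in (\textbf{U2}) to some $(P,\theta^*)\in\mathcal P$. Write $g_n=g_{\theta_n^*}$. The sample of size $n$ has law $P_n$, and $\varepsilon_t$ and $\Gamma_t$ are computed at $g_n$. The forms $F$ and $G$ are those of the limit pair.

The set $\cU$ is compact, and $G(u,\cdot)$ does not vanish near $u\in\cU$. A finite covering and Gram--Schmidt orthonormalization give $G$-orthonormal vectors $z_1^\circ,\dots,z_N^\circ\in\B$ and $c_0>0$ such that, with $\pi u=(G(z_i^\circ,u))_{1\le i\le N}$,
\begin{equation}\label{c0}
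|\pi u|\ge c_0,\qquad G(u,u)\ge c_0,\qquad F(u,u)\ge c_0\qquad(u\in\cU).
\end{equation}
We add the $z_i^\circ$ to the family $(e_j)$. We also cover $\Theta$ by finitely many open cubes on which the Taylor series of $g_\theta$ converges normally, and add the Taylor coefficients, scaled as in the proof above.

Let $\mathbb S$ be the closure in $C(\cN)$ of the restrictions of the elements of $\B^*$. Each $Z\in\mathbb S$ is a linear form on the span of $\cN$, with
\[
Z\Big[\sum_jc_je_j\Big]=\sum_jc_jZ[e_j],\qquad\|Z\|_{\cN}:=\sup_{\cN}|Z|=\sum_j|Z[e_j]| .
\]
So $\mathbb S$ is isometric to a closed subspace of $\ell^1$, and $\theta\mapsto Z[g_\theta]$ is analytic near $\Theta$ for every $Z\in\mathbb S$.

Let $\mathcal I_n$ be the set of initial and terminal segments of $T_{1,n}$ of length $|T|\ge v_n$. Let $X_n$ be the piecewise linear process with $X_n(k/n)=n^{-1/2}\sum_{t=1}^k\varepsilon_t$.

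\begin{lem}\label{L2}
(i) Uniformly in $T\in\mathcal I_n$, $g\in\cG$ and $u,v\in\cN$, the averages over $T$ of
\[
\phi_t(g)-\phi_t(g_n),\qquad D^2\phi_t(g)[u,v],\qquad\varepsilon_t[u]\varepsilon_t[v]
\]
converge in probability to the continuous functions $\E_P[\phi_0(g)-\phi_0(g^*)]$, $\E_PD^2\phi_0(g)[u,v]$ and $G(u,v)$.

(ii) $X_n$ converges in law in $C([0,1],\mathbb S)$ to a centred Gaussian process $X$ with
\[
\E\big(X(s)[u]\,X(\tau)[v]\big)=\min(s,\tau)\,G(u,v).
\]
\end{lem}

\pf (i) Let $\zeta_t\in C(\cG\times\cN^2)^3$ be the triple minus its claimed limit. The limits are continuous by dominated convergence, and $\|\zeta_t\|_\infty\le C(1+\Gamma_t)$. Under $P$, with $g^*$ in place of $g_n$, the sequence $(\zeta_t)$ is centred, stationary and ergodic. Given $\eta>0$, the mean ergodic theorem in a separable Banach space gives an integer $p$ with
\[
\E_P\Big\|\frac1p\sum_{t=1}^p\zeta_t\Big\|_\infty<\eta^2 .
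\]
By (\textbf{U1})--(\textbf{U3}), the same inequality holds under $P_n$ for large $n$.

Cut $T_{1,k}$ into blocks of length $p$ and a remainder. Under $P_n$, the norms of the block averages form a stationary sequence. By the maximal ergodic inequality, the full blocks contribute at most $\eta$ to the average over $T_{1,k}$, for all $k$, outside an event of probability at most $\eta$. For $k\ge v_n$, the remainder contributes at most $\eta$ outside an event of probability at most
\[
\sum_{t>v_n-p}P_n\big(\|\zeta_0\|_\infty>\eta t/p\big).
\]
This tends to $0$ by uniform integrability. For terminal segments, apply the same argument to $\zeta_n,\zeta_{n-1},\dots$

(ii) Uniform integrability gives $\E\max_{t\le n}\Gamma_t=o(n)$. So the largest jump of the normalized martingale tends to $0$ in $L^1$, and its quadratic covariations converge by (i). The martingale functional central limit theorem (Ethier and Kurtz (1986), Theorem 7.1.4) gives the convergence of $(X_n[e_j])_{j\le J}$ for each $J$. By Doob's inequality,
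\[
\E\sup_\tau\sum_{j>J}|X_n(\tau)[e_j]|\le C\sum_{j>J}\|e_j\|,
\]
and the same holds for the limit. Hence $X_n$ converges in $C([0,1],\ell^1)$, and the limit lies in the closed subspace $C([0,1],\mathbb S)$. \qed

By Skorokhod's representation theorem, we may realize each sample jointly with a copy of $X$ in such a way that $\sup_\tau\|X_n(\tau)-X(\tau)\|_{\cN}=o_P(1)$. We write $\prob$ for the joint law. The terminal value $X(1)$ and the bridge $X^\circ(\tau)=X(\tau)-\tau X(1)$ are jointly Gaussian and uncorrelated, hence independent.

\begin{lem}\label{L3}
There are $c>0$ and $\Xi_n=O_P(1)$ such that, with probability tending to one, for all $T\in\mathcal I_n$ and $\theta\in\Theta$,
\begin{equation}\label{coer}
\widehat C(T,\theta)-\widehat C(T,\theta_n^*)\ge c\,|T|\,\|g_\theta-g_n\|^2-\frac n{|T|}\,\Xi_n .
\end{equation}
\end{lem}

\pf Put $a=\|g_\theta-g_n\|$. By (\ref{c0}) and compactness, there is $\eta>0$ such that $\E_PD^2\phi_0(g)[u,u]\ge c_0/2$ for $u\in\cU$ and $\|g-g^*\|\le\eta$. For $\|g_\theta-g^*\|\le\eta$, Taylor's formula and Lemma \ref{L2}(i) give, uniformly and with probability tending to one,
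\[
\sum_{t\in T}\big(\phi_t(g_\theta)-\phi_t(g_n)\big)\ge2c|T|a^2-2a\sqrt n\sup_\tau\|X_n(\tau)\|_{\cN}.
\]
On the compact set $\{\theta:\|g_\theta-g^*\|\ge\eta\}$, the expectation in (\textbf{A2}) is bounded away from $0$ and $a$ is bounded. By Lemma \ref{L2}(i), the inequality holds there too, after decreasing $c$. Replacing $\phi_t$ by $\widehat\phi_t$ changes the left side by at most $a\sum_{t\in T}\Delta_t$. We obtain the lower bound $2c|T|a^2-a\Lambda_n$ with $\Lambda_n=O_P(\sqrt n)$. Finally, $a\Lambda_n\le c|T|a^2+\Lambda_n^2/(4c|T|)$. \qed

Write $x_n(\theta)=\sqrt n(g_\theta-g_n)$ and $\widehat x=x_n(\widehat\theta_n)$, and note that $x_n(\theta)\in\|x_n(\theta)\|\,\cN$. Applying (\ref{coer}) to $T_{1,n}$, and then to $T_{1,k}$ and $T_{k+1,n}$, we get
\begin{equation}\label{rates}
\|\widehat x\|=O_P(1)\qquad\text{and}\qquad\max_{k\in\mathcal T_n}\widehat R_{n,k}=O_P(1).
\end{equation}
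Next fix $R>0$. Uniformly in $k\le n$, $u\in\cN$ and $x\in R\cN$ with $g_n+x/\sqrt n\in\cG$,
\begin{equation}\label{expan}
\frac1{\sqrt n}\sum_{t=1}^kD\widehat\phi_t\Big(g_n+\frac x{\sqrt n}\Big)[u]=X\Big(\frac kn\Big)[u]+\frac knF(u,x)+o_P(1).
\end{equation}
Indeed, by (\ref{trunc}) the left side equals
\[
X_n\Big(\frac kn\Big)[u]+\int_0^1\frac1n\sum_{t=1}^kD^2\phi_t\Big(g_n+\frac{sx}{\sqrt n}\Big)[u,x]\,ds+o_P(1).
\]
Lemma \ref{L2}(i) applies for $k\ge v_n$. For $k<v_n$, the integral is bounded by $Cn^{-1}\sum_{t\le v_n}\Gamma_t=o_P(1)$.

Let $\mathcal K_\theta=\{u\in V_\theta:G(u,u)\le1\}$, which is contained in $c_0^{-1/2}\cN$, and define
\[
\Psi(\theta)=\sup_{0\le\tau\le1}\ \sup_{u\in\mathcal K_\theta}X^\circ(\tau)[u].
\]
For a deterministic $\theta$ with $r(\theta)\geq1$, a $G$-orthonormal basis of $V_\theta$ shows that $\Psi(\theta)^2$ has distribution function $K_{r(\theta)}$.

\begin{lem}\label{L4}
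We have $\prob(\widehat r_n=r(\widehat\theta_n))\to1$ and $\widehat Q_n^{1/2}=\Psi(\widehat\theta_n)+o_P(1)$.
\end{lem}

\pf Let $\widehat\varepsilon_t=D\widehat\phi_t(g_{\widehat\theta_n})$. Then $\|\widehat\varepsilon_t-\varepsilon_t\|\le\Delta_t+\Gamma_t\|\widehat x\|/\sqrt n$, so that
\[
\frac1n\sum_{t=1}^n\|\widehat\varepsilon_t-\varepsilon_t\|^2\le2\Big(\frac1{\sqrt n}\sum_{t=1}^n\Delta_t\Big)^2+2\|\widehat x\|^2\,\frac{\max_{t\le n}\Gamma_t}n\cdot\frac1n\sum_{t=1}^n\Gamma_t=o_P(1).
\]
With Lemma \ref{L2}(i) and (\ref{c0}), this gives $n^{-1}\sum_t\widehat\varepsilon_t[u]^2=G(u,u)(1+o_P(1))$ uniformly on $\cU$.

For $a\in\R^d$, let $u_a=\sum_ia_i\,\partial g_\theta/\partial\theta_i$ at $\theta=\widehat\theta_n$, so that $a^T\widehat s_t=\widehat\varepsilon_t[u_a]$. By homogeneity, uniformly in $a$ and $k$,
\[
a^T\widehat G_na=G(u_a,u_a)(1+o_P(1)),\qquad\frac{a^TU_{n,k}}{\sqrt n}=X^\circ\Big(\frac kn\Big)[u_a]+o_P(1)\|u_a\|.
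\]
The second relation is (\ref{expan}) at $x=\widehat x$, the linear drift being removed by the centring. The first shows that $\widehat G_n$ and $a\mapsto u_a$ have the same kernel with probability tending to one. Since $U_{n,k}$ lies in the range of $\widehat G_n$,
\[
\widehat S_{n,k}^{1/2}=\sup\big\{n^{-1/2}a^TU_{n,k}:a^T\widehat G_na\le1\big\}.
\]
We conclude with the continuity of $X^\circ$ and (\ref{rates}). \qed

It remains to separate $\widehat\theta_n$ from $X^\circ$. Let $\Theta_{\rm lex}$ be the set of points $\theta$ that come first, in lexicographic order, in their fibre $\{\theta'\in\Theta:g_{\theta'}=g_\theta\}$. It contains $\widehat\theta_n$. It is definable, because by (\ref{c0}) the equality $g_\theta=g_{\theta'}$ is equivalent to $\pi g_\theta=\pi g_{\theta'}$. For $Z\in\mathbb S$, put
\[
\Phi_{n,Z}(\theta)=Z[x_n(\theta)]+\tfrac12F\big(x_n(\theta),x_n(\theta)\big).
\]
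In the spirit of Ekeland (1974), we call $\theta\in\Theta_{\rm lex}$ a \emph{$\delta$-minimizer} of $\Phi_{n,Z}$ if
\begin{equation}\label{eke}
\Phi_{n,Z}(\theta)\le\Phi_{n,Z}(\theta')+\delta\,\|x_n(\theta)-x_n(\theta')\|\quad\text{for all }\theta'\in\Theta.
\end{equation}
The error in (\ref{eke}) is proportional to the distance. This matters because arbitrarily close values of $x_n(\theta)$ can have very different spaces $V_\theta$.

\begin{lem}\label{L5}
For each $\delta>0$, $\widehat\theta_n$ is a $\delta$-minimizer of $\Phi_{n,X(1)}$ with probability tending to one.
\end{lem}

\pf Write $\Phi=\Phi_{n,X(1)}$ and $x=x_n(\theta')$; we may assume $x\ne\widehat x$. Suppose that $\|x\|$ and $\|\widehat x\|$ are at most $R$. Integrate (\ref{expan}) along the segment from $\widehat x$ to $x$, with $k=n$ and $u=(x-\widehat x)/\|x-\widehat x\|\in\cU$. Uniformly in such $\theta'$,
\[
0\le\widehat C(T_{1,n},\theta')-\widehat C(T_{1,n},\widehat\theta_n)=\Phi(\theta')-\Phi(\widehat\theta_n)+o_P(1)\,\|x-\widehat x\|.
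\]
Moreover, $\Phi(\theta')\ge c_0\|x\|^2/2-\|X(1)\|_{\cN}\|x\|$ for every $\theta'$, while $\|\widehat x\|$ and $\Phi(\widehat\theta_n)$ are $O_P(1)$. So for large $R$, with probability as close to one as we wish, $\|\widehat x\|\le R$ and $\Phi(\theta')\ge\Phi(\widehat\theta_n)$ whenever $\|x\|>R$. \qed

The next lemma is the main step.

\begin{lem}\label{L6}
Let $\Theta_1,\dots,\Theta_L$ be a partition of $\Theta$ into definable sets. There are Borel maps $l_n:\mathbb S\to\{1,\dots,L\}$ such that $\prob\big(\widehat\theta_n\in\Theta_{l_n(X(1))}\big)\to1$.
\end{lem}

\pf Let $\mathcal E_{n,\delta,l}$ be the set of $Z\in\mathbb S$ such that $\Phi_{n,Z}$ has a $\delta$-minimizer in $\Theta_l$. It is a Borel set, since (\ref{eke}) is a closed condition on $(Z,\theta)$ and $\Theta_l\cap\Theta_{\rm lex}$ is $\sigma$-compact. The lexicographically first exact minimizer is a $0$-minimizer. So we can let $l_n(Z)$ be the least $l$ with $Z\in\mathcal E_{n,0,l}$. Let $\mathcal B_{n,\delta}$ be the set of $Z$ that belong to $\mathcal E_{n,\delta,l}$ for two different values of $l$. By Lemma \ref{L5}, it suffices to show that
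\begin{equation}\label{bad}
\lim_{\delta\to0}\ \sup_n\ \prob\big(X(1)\in\mathcal B_{n,\delta}\big)=0 .
\end{equation}

\emph{Step 1: the exceptional set.} Fix $Z\in\mathbb S$. For $z\in\R^N$, put $Z_z=Z+\langle z,\pi\,\cdot\,\rangle\in\mathbb S$ and
\[
\Phi_z(\theta)=\Phi_{n,Z_z}(\theta)=\Phi_{n,Z}(\theta)+\langle z,\pi x_n(\theta)\rangle,\qquad\psi(z)=\min_\Theta\Phi_z .
\]
Let $\vartheta(z)$ be the lexicographically first minimizer of $\Phi_z$. The function $\psi$ is concave and finite, so it is differentiable almost everywhere. Where it is differentiable, every minimizer $\theta$ satisfies $\pi x_n(\theta)=\nabla\psi(z)$. By (\ref{c0}), all minimizers then lie in one fibre, and $\vartheta(z)$ is the only one in $\Theta_{\rm lex}$.

Let $\mathcal D_n$ be the closure of the union of the non-differentiability set of $\psi$ and the boundaries of the sets $\{z:\vartheta(z)\in\Theta_l\}$. The functions $Z[g_\theta]$, $\pi g_\theta$ and $F(g_\theta,g_{\theta'})$ are analytic. Replacing $(\theta_n^*,\sqrt n)$ by a free parameter in $\Theta\times[1,\infty)$, we see that the $\mathcal D_n$ are sections of a single definable set. By (\textbf{G2}), they are Lebesgue null. Also, the number of connected components of $\mathcal D_n\cap\mathcal A$ is bounded over all $n$ and all affine subspaces $\mathcal A$.

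\medskip
\emph{Step 2: stability away from $\mathcal D_n$.} Let $\varrho=\delta/c_0$. We claim that
\begin{equation}\label{claim}
\operatorname{dist}(z,\mathcal D_n)>\varrho\quad\Longrightarrow\quad Z_z\notin\mathcal B_{n,\delta}.
\end{equation}
Let $\mathcal O$ be the closed ball with centre $z$ and radius $\varrho$. It is connected and avoids $\mathcal D_n$, so $\vartheta$ maps it into a single $\Theta_l$. Let $\theta$ be a $\delta$-minimizer of $\Phi_z$. The function $\chi(z')=\Phi_{z'}(\theta)-\psi(z')$ is nonnegative and differentiable at every point of $\mathcal O$. Let $z'$ minimize it on $\mathcal O$, and put
\[
\theta'=\vartheta(z'),\qquad v=\nabla\chi(z')=\pi\big(x_n(\theta)-x_n(\theta')\big).
\]
By the first-order condition, $z'$ minimizes $\langle v,\cdot\rangle$ on $\mathcal O$, so $\langle v,z-z'\rangle=\varrho|v|$. Using (\ref{eke}) and (\ref{c0}),
\[
\chi(z')+\varrho|v|=\Phi_z(\theta)-\Phi_z(\theta')\le\delta\,\|x_n(\theta)-x_n(\theta')\|\le\varrho|v| .
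\]
Hence $\chi(z')=0$; that is, $\theta$ is an \emph{exact} minimizer of $\Phi_{z'}$. Since $\theta\in\Theta_{\rm lex}$, Step 1 gives $\theta=\vartheta(z')\in\Theta_l$. This proves (\ref{claim}).

\medskip
\emph{Step 3: the volume near $\mathcal D_n$.} We use Vitushkin's counting argument; see Yomdin and Comte (2004). Fix $R>0$ and let $\varrho\le1$. Take a cubic grid of mesh $\varrho$ with no vertex in the null set $\mathcal D_n$. If a closed cube meets $\mathcal D_n$, choose a face of least dimension $j\ge1$ that meets $\mathcal D_n$. The relative boundary of this face avoids $\mathcal D_n$. So its relative interior contains a connected component of $\mathcal D_n\cap\mathcal A$, where $\mathcal A$ is its affine span.

There are $O(\varrho^{j-N})$ grid planes of dimension $j$ that meet a given bounded set, and each face belongs to at most $2^N$ cubes. By Step 1, $O(\varrho^{1-N})$ cubes in that bounded set meet $\mathcal D_n$. Therefore
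\[
\sup_n\operatorname{Leb}\big\{z:|z|\le R,\ \operatorname{dist}(z,\mathcal D_n)\le\varrho\big\}\le C(Z,R)\,\varrho .
\]
Let $\nu$ be the standard Gaussian law on $\R^N$. With (\ref{claim}), we obtain
\begin{equation}\label{fibre}
\lim_{\delta\to0}\ \sup_n\ \nu\{z:Z_z\in\mathcal B_{n,\delta}\}=0\qquad\text{for every }Z\in\mathbb S.
\end{equation}

\emph{Step 4: integration.} The vector $\zeta=(X(1)[z_i^\circ])_{1\le i\le N}$ has law $\nu$. The element $Z=X(1)-\langle\zeta,\pi\,\cdot\,\rangle$ of $\mathbb S$ is uncorrelated with $\zeta$, hence independent of it, and $X(1)=Z_\zeta$. Now (\ref{bad}) follows from (\ref{fibre}) by Fubini's theorem and dominated convergence. \qed

We can now complete the proof. On the compact set $c_0^{-1/2}\cN$, the continuous norm $|u|_G=G(u,u)^{1/2}$ induces the same topology as $\|\cdot\|$. Hence, almost surely,
\[
\varpi(\eta):=\sup\big\{|X^\circ(\tau)[u]-X^\circ(\tau)[v]|:\ \tau\in[0,1],\ u,v\in c_0^{-1/2}\cN,\ |u-v|_G\le\eta\big\}\underset{\eta\to0}{\longrightarrow}0 .
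\]
The sets $\mathcal K_\theta$ form a totally bounded family for the Hausdorff distance of $|\cdot|_G$. Both $r(\theta)$ and the distance between $\mathcal K_\theta$ and $\mathcal K_{\theta'}$ are definable functions, since they are given by first-order formulas in the analytic functions $G(\partial g_\theta/\partial\theta_i,\partial g_{\theta'}/\partial\theta_j)$.

Given $\eta>0$, choose a finite $\eta$-net $\theta^1,\dots,\theta^L$, separately within each set $\{r(\theta)=r\}$. Assign each $\theta$ to the first net point of the same rank within distance $\eta$. This gives a definable partition such that
\[
r(\theta)=r(\theta^l)\quad\text{and}\quad|\Psi(\theta)-\Psi(\theta^l)|\le\varpi(\eta)\qquad(\theta\in\Theta_l).
\]
Let $\widetilde\theta_n=\theta^{\,l_n(X(1))}$. By Lemmas \ref{L4} and \ref{L6},
\[
\prob\big(\widehat r_n=r(\widetilde\theta_n)\big)\to1\qquad\text{and}\qquad\big|\widehat Q_n^{1/2}-\Psi(\widetilde\theta_n)\big|\le\varpi(\eta)+o_P(1).
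\]
Since $\widetilde\theta_n$ is independent of $X^\circ$, we have for $r\ge1$
\[
\prob\big(\Psi(\widetilde\theta_n)^2\le x,\ r(\widetilde\theta_n)=r\big)=K_r(x)\,\prob\big(r(\widetilde\theta_n)=r\big).
\]
Let $n\to\infty$ and then $\eta\to0$. As $K_r$ is continuous, (\ref{main}) follows.

On $\{\widehat r_n=0\}$ all the $\widehat s_t$ vanish, so $\widehat Q_n=o_P(1)$ there by (\ref{rates}). The rejection probability is thus $\alpha\,P_n(\widehat r_n\ge1)+o(1)$. If $r(\theta)\ge1$ on $\Theta$, Lemma \ref{L4} gives $P_n(\widehat r_n\ge1)\to1$, which proves (\ref{level}). \qed

\subsubsection{Proof of Theorem \ref{th2}}

Passing to subsequences, we may assume that both regimes converge in the admissible family. The proof of Lemma \ref{L3} uses the approximation error only through $\sum_{t\in T}\Delta_t=O_P(\sqrt n)$. So (\ref{coer}) holds for $(T_{1,t^*},\theta_1^*)$ and for $(T_{t^*+1,n},\theta_2^*)$. For every $\theta$, the triangle and Cauchy--Schwarz inequalities give
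\[
t^*\|g_\theta-g_{\theta_1^*}\|^2+(n-t^*)\|g_\theta-g_{\theta_2^*}\|^2\ge\frac{t^*(n-t^*)}n\,\|g_{\theta_1^*}-g_{\theta_2^*}\|^2 .
\]
Add the two inequalities (\ref{coer}) at $\theta=\widehat\theta_n$, and bound the minimum on each segment by the value at its true parameter. With probability tending to one,
\[
\widehat R_{n,t^*}\ge c\,\frac{(t^*(n-t^*))^2}{n^3}\,\|g_{\theta_1^*}-g_{\theta_2^*}\|^2-O_P(1).
\]
Since $\widehat Q_n\ge\widehat R_{n,t^*}/b_n$, the theorem follows. \qed

\subsubsection{Proof of Proposition \ref{regular}}

By (\ref{rates}) and compactness, $\widehat\theta_n\to\theta^*$ in probability. Near $\theta^*$ we have $r(\theta)=d$, and $\theta\mapsto\mathcal K_\theta$ is continuous for the Hausdorff distance. Lemma \ref{L4} then gives $P(\widehat r_n=d)\to1$ and $\widehat Q_n=\Psi(\theta^*)^2+o_P(1)$. Replacing $X$ by $X_n$ in $\Psi(\theta^*)^2$ changes it by $o_P(1)$ and yields the stated expression. \qed

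\subsection{Proof of the results of Sections \ref{sec3} and \ref{sec4}}

We begin with three remarks common to both classes.

(a) In both cases, the law of $Y_0$ given the past has support $E$. Let $y\in\mathcal X$ and $\eta>0$. For large $J$, the event $\{\sum_{k>J}k^{-\gamma}|Y_{-k}-y_k|^2<\eta\}\in\mathcal F_{-J-1}$ has positive probability. By successive conditioning, it keeps a positive probability if we also require $|Y_{-k}-y_k|<\eta$ for $k=J,\dots,1$. So $\bY_{-1}$ has support $\mathcal X$. The elements of $\mathbb L_i$ are continuous, hence $u(\bY_{-1})=0$ a.s. implies $u=0$.

(b) Let $w(y)^2=1+\sum k^{-\gamma}|y_k|^2$, $w_t=w(\bY_{t-1})$ and $\overline w_t=w_t+w(\widehat\bY_{t-1})+|Y_t|$. These variables inherit the moment bounds of the observations, and $|u(y)|\le C\|u\|w(y)^i$ for $u\in\mathbb L_i$. Write $d_{i,t}=d_i(\bY_{t-1},\widehat\bY_{t-1})$, and suppose that the two pasts share their first $j-1$ entries. By the Minkowski and H\"older inequalities, $\|d_{1,t}\|_{L^4}\le Cj^{1-\gamma}$ under four moments, and $\|d_{2,t}\|_{L^3}\le Cj^{1-\gamma}$ under six. We have $j=t$ under H$_0$ and before the break, and $j=t-t^*$ after the break. Since $\gamma>3/2$, a bound $\E\Delta_t\le Cj^{1-\gamma}$ gives (\ref{trunc}), uniformly, as well as (\ref{truncB}).

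(c) The evaluation $(y,u)\mapsto u(y)$ is continuous, which gives (\textbf{U1}). Under bounded second moments, $\E\sum_{k>J}k^{-\gamma}|Y_{-k}|^2\to0$ uniformly. So convergence of the finite-dimensional laws of $Y$ implies that of $(\bY_t)$, which gives (\textbf{U2}).

\subsubsection{Proof of Proposition \ref{propAC}}

The lower bound on the eigenvalues extends to $\cG$. For $u=(a,b)$ and $e=Y_t-f$,
\begin{equation}\label{DAC}
D\phi_t(f,H)[u]=-2a^TH^{-1}e+\operatorname{tr}(H^{-1}b)-e^TH^{-1}bH^{-1}e,
\end{equation}
all functions being evaluated at $\bY_{t-1}$. At $g^*$ we have $e=M_{\theta^*}\xi_t$, which gives (\textbf{A3}) and $|H^{-1}e|\le C|\xi_t|$.

For $\|u\|\le1$ and $g\in\cG$, we have $|a|+|e|\le C\overline w_t$ and $|b|\le C\overline w_t^2$. Differentiating (\ref{DAC}) gives
\[
\Gamma_t\le C\big(\overline w_t^6+w_t^4|\xi_t|^4\big),\qquad\Delta_t\le C\,\overline w_t^4\,d_{2,t}.
\]
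As $\xi_t$ is independent of $w_t$, these bounds and (b) yield (\textbf{A1}), (\textbf{U3}) and (\ref{truncB}).

The conditional mean of $\phi_0(g)-\phi_0(g^*)$ is twice the Kullback--Leibler divergence between the two corresponding Gaussian laws. With (a), this gives (\textbf{A2}). Next, with $H=H_{\theta^*}$,
\[
F(u,u)=\E\big[2a^TH^{-1}a+\operatorname{tr}(H^{-1}bH^{-1}b)\big],
\]
which is positive for $u\ne0$ by (a), because $b$ is symmetric. If $G(u,u)=0$, the polynomial (\ref{DAC}) in $e$ vanishes on $\R^m$ almost surely. Then $a=0$ and $b=0$ at $\bY_{-1}$, so $u=0$ by (a). This proves (\textbf{A4}). \qed

\subsubsection{Proof of Proposition \ref{propMOD}}

Here
\[
D\phi_t(f)[u]=\sum_{i=1}^m\Big(1-\frac{Y_{t,i}}{f_i}\Big)u_i,\qquad D^2\phi_t(f)[u,v]=\sum_{i=1}^m\frac{Y_{t,i}\,u_iv_i}{f_i^2}.
\]
Condition (\textbf{A3}) follows from (\ref{MOD}). Since $f_i\ge\underline c$ on $\cG$, we have $\Gamma_t\le C\overline w_t^4$ and $\Delta_t\le C\overline w_t^2d_{1,t}$. With (b), this gives (\textbf{A1}), (\textbf{U3}) and (\ref{truncB}).

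Write $f^*=f_{\theta^*}$. The conditional mean of $\phi_0(f)-\phi_0(f^*)$ is $\sum_i(f_i-f_i^*-f_i^*\log(f_i/f_i^*))$. It is positive unless $f=f^*$ at $\bY_{-1}$, so (a) gives (\textbf{A2}). Finally,
\[
F(u,u)=\E\sum_i\frac{u_i^2}{f_i^*},\qquad G(u,u)=\E\operatorname{Var}\Big(\sum_i\frac{u_iY_{0,i}}{f_i^*}\,\Big|\,\mathcal F_{-1}\Big).
\]
Both are positive for $u\ne0$, by (a) and because $E$ lies in no hyperplane. \qed

\subsubsection{Proof of Corollary \ref{corING}}

We have $f_\theta(y)=(I-B)^{-1}\omega+\sum_{k\ge1}B^{k-1}Ay_k$. On a complex neighbourhood of $\Theta$, the $k$th term has $\mathbb L_1$-norm at most $Ck^\gamma\rho_1^k$ with $\rho_1<1$. So ($\mathcal{MOD}$.\textbf{A0}) holds. Also, $\partial f_\theta/\partial\omega_1\ne0$.

The solution is built by the contraction argument of Doukhan and Wintenberger (2008), with the coupling of Davis and Liu (2016). Since $q_\lambda$ is nondecreasing in $\lambda$, we have $\E|q_\lambda(\xi_{0,i})-q_{\lambda'}(\xi_{0,i})|=|\lambda-\lambda'|$. Moreover, $\sum_k|B^{k-1}A|_1\le\rho$. Consider the map that sends a process $Y$ to the process $Y'$ with $Y'_{t,i}=q_{f_{\theta,i}(\bY_{t-1})}(\xi_{t,i})$. It is a $\rho$-contraction, for the norm $\E|Y_0|_1$, on the integrable stationary count processes that are causal functions of $(\xi_t)$. Its fixed point $Y^\theta$ is ergodic, and
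\[
\E|Y_0^\theta-Y_0^{\theta'}|_1\le C\|f_\theta-f_{\theta'}\|.
\]
Thus the family $\{(P_\theta,\theta):\theta\in\Theta\}$ is compact.

The sixth central moment of a Poisson variable with mean $\lambda$ is at most $C(1+\lambda^3)$. Hence, for every $\eta>0$,
\[
\big\||Y_0'|_1\big\|_{L^6}\le(1+\eta)\rho\,\big\||Y_0|_1\big\|_{L^6}+C_\eta .
\]
Choose $(1+\eta)\rho<1$, iterate from the zero process and apply Fatou's lemma. This gives $\sup_\theta\E|Y_0^\theta|^6<\infty$. The copula has full support, so the conditional law of $Y_0$ has support $\{0,1,\dots\}^m$. Proposition \ref{propMOD} and Theorem \ref{th1} now apply. \qed

\subsection{Proof of Proposition \ref{wald}}

(i) Let $\Sigma$ be the covariance matrix of $Y_0$. Both matrices $\widehat\Omega$ converge to $\Sigma^{-1}$, and $\widehat\theta(T)$ is the componentwise projection of the sample mean on $\Theta$. Let $\beta_1$ and $\beta'$ be independent standard Brownian motions, and $\beta_2=\rho\beta_1+\sqrt{1-\rho^2}\,\beta'$. For $0<\tau<1$, put $a_i=\beta_i(\tau)/\tau$ and $b_i=(\beta_i(1)-\beta_i(\tau))/(1-\tau)$, and let
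\[
D=\big(\max(a_1,0)-\max(b_1,0),\ a_2-b_2\big)^T .
\]
Jointly for finitely many $\tau$, the term $k=[n\tau]$ of $Q_n^W$ converges in law to
\[
\tau^2(1-\tau)^2D^T\Sigma^{-1}D\ \ge\ \tau^2(1-\tau)^2\,\frac{(D_1-D_2)^2}{2(1-\rho)} .
\]
As $\rho\uparrow1$, $D_1-D_2$ tends to $\max(-a_1,0)-\max(-b_1,0)$, which is a.s. nonzero on $\{\beta_1(\tau)<0\}$. The lower bound then tends to infinity on this event. Take $\tau=2^{-j}$, $1\le j\le J$. The probability that $\beta_1(2^{-j})<0$ for one of these $j$ tends to one as $J\to\infty$, which proves (i).

(ii) Let $\overline Y_T$ and $\widehat\sigma_T^2$ be the sample mean and variance on $T$. When $|\overline Y_T|<1$, we have $\widehat\theta=\overline Y_T^{1/3}$, $\widehat F=18\,\widehat\theta^{\,4}$ and $\widehat G=36\,\widehat\theta^{\,4}\widehat\sigma_T^2$. Hence $\widehat\Omega(T)=9|\overline Y_T|^{4/3}/\widehat\sigma_T^2$. With $k=[n/2]$ and probability tending to one,
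\[
Q_n^W\ge c\Big(\frac n{u_n}\Big)^{2/3}\big|\sqrt{u_n}\,\overline Y_{T_{1,u_n}}\big|^{4/3}\Big(\big(\sqrt n\,\overline Y_{T_{1,k}}\big)^{1/3}-\big(\sqrt n\,\overline Y_{T_{k+1,n}}\big)^{1/3}\Big)^2 .
\]
Each of the two random factors converges in law to an a.s. positive variable, and $n/u_n\to\infty$. \qed

\end{document}
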